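# Worst-Case Number of Weighted Blowups of Kullback Information and Application to Multinomial Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Weighted blowups were proposed as a short route to the learning coefficient of a singular learning machine. In this paper, we determine how many successive weighted blowups are needed in the worst case to reach a divisor which gives this coefficient. The weights need not be coprime, and local analytic changes of coordinates are free. The parameter set is compact and semianalytic, and the prior is analytic up to a positive smooth factor. We prove that $d$ blowups suffice for every analytic Kullback information in $d$ parameters. For every $d\ge2$, we construct a multinomial model with a vanishing polynomial prior which needs all $d$. For every $d\ge3$, we construct a trinomial model with the uniform prior which needs at least $d/2$. These lower bounds remain valid for arbitrary toric modifications. The same method shows that a complex log canonical threshold in dimension $n^2$ can need at least $n$ weighted blowups.

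## 1. Introduction

The Bayes generalization error of a singular learning machine is governed by its learning coefficient $\lambda$, an invariant of the Kullback information and the prior [15], [16]. Learning coefficients have been found by recursive blowups [2] and by Newton diagrams [18]. Matsuda and Watanabe [9] proposed to alternate changes of coordinates with weighted blowups, and treated a mixture of two trinomial distributions. Their result was extended to any number of categories in [17].

Their method is attractive because one weighted blowup replaces a long sequence of ordinary ones. This raises a basic question: how many weighted blowups does a learning machine need?

For two parameters and a positive prior, one weight in suitable coordinates is enough at an interior point. This goes back to Varchenko [13]; see [12] for an algorithm in dimension two, and [8] for minimal log discrepancies. In higher dimensions, weighted blowups resolve all singularities [1], [10], but the number of steps in these algorithms depends on the singularity. Ishii [7] conjectured that $d-1$ birational weighted blowups suffice for minimal log discrepancies on a smooth $d$-fold. She proved this for general ideals when $d=3$, and gave an example which needs two. We know of no earlier lower bound which grows with $d$.

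In this paper, we answer the question for the local analytic operations used in [9]. The least number of successive weighted blowups which reach a divisor giving $\lambda$ is called the depth. Under the assumptions of Section 2, we prove the following.

1. The depth is at most the number $d$ of parameters (Theorem 1).
2. For every $d\ge2$, this bound is attained by a model with a polynomial prior which has zeros (Theorem 2).
3. For every $d\ge3$, the depth can be at least $d/2$ with the uniform prior on a cube (Theorem 3).
4. In Ishii's setting over $\mathbf C$, at least $\sqrt d$ weighted blowups can be necessary when $d\ge4$ is a square (Theorem 4).

The upper bound is a Newton–Puiseux argument, in the spirit of the preparation and resolution theorems of [11], [4]. The main new tool is Lemma 3, which controls all choices of coordinates and weights at once. It says that one blowup can remove the curvature of the dominant parameter region at only one of several separated scales.

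## 2. Bayes Learning

Let $q(x)$ be the true distribution, $p(x|\omega)$ a learning machine, and $\varphi(\omega)$ a prior density on $W\subset\mathbf R^d$. The Kullback information and the zeta function are

$$H(\omega)=\int q(x)\log\frac{q(x)}{p(x|\omega)}dx,\qquad \zeta(z)=\int_W H(\omega)^z\varphi(\omega)d\omega .$$

We make the following assumptions.

1. $W$ is compact and is the closure of its interior. It is defined by finitely many analytic inequalities in a connected open set $O$.
2. $H\ge0$ is analytic on $O$, is not identically zero, and has a zero in $W$.
3. $\varphi=\varphi_1\varphi_2$ on $W$, where $\varphi_1\ge0$ is analytic on $O$ and $\varphi_2$ is smooth and positive.

The learning coefficient $\lambda$ is defined by the largest pole $-\lambda$ of $\zeta$. Under the statistical conditions of [16], the average Bayes generalization error for $N$ samples is $\lambda/N+o(1/N)$.

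We use Hironaka's theorem [6] in the following form [3], [16]. There is a proper analytic map $g$ from a manifold onto a neighborhood of $W$ which is an isomorphism outside null sets. In local coordinates $u$, the Jacobian of $g$ and the pullbacks of $H$, $\varphi_1$ and the functions defining $W$ are monomials times nonvanishing functions.

Thus $g^{-1}(W)$ is locally a union of orthants, up to a null set. Let $k_i$ and $h_i$ be the exponents of $u_i$ in $H\circ g$ and $(\varphi_1\circ g)\det g'$. Then

$$\lambda=\min\frac{h_i+1}{k_i}, \tag{1}$$

where the minimum is over the faces $\{u_i=0\}$ of these orthants. Moreover, $\int_WH^{-\sigma}\varphi\,d\omega$ is finite for $\sigma<\lambda$.

## 3. Depth of Weighted Blowups

Firstly, a *chart* is an analytic map $\Phi:B\to O$ with $\det\Phi'\not\equiv0$, where $B$ is a box centered at a point of the hyperplane $E=\{u_1=0\}$. We write $\operatorname{ord}$ for the order of vanishing along $E$. A chart is *admissible* if it maps $B\cap\{u_1>0\}$ into $W$ and $\operatorname{ord}(H\circ\Phi)>0$. In this case we put

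$$\lambda(\Phi)=\frac{1+\operatorname{ord}\det\Phi'+\operatorname{ord}(\varphi_1\circ\Phi)}{\operatorname{ord}(H\circ\Phi)} .$$

An admissible chart is *optimal* if $\lambda(\Phi)=\lambda$.

Secondly, let $s=(s_1,\dots,s_d)$ be nonnegative integers with $s_1\ge1$, not necessarily coprime. The *weighted blowup* with weight $s$ is the map

$$\pi_s(t,y_2,\dots,y_d)=(t^{s_1},t^{s_2}y_2,\dots,t^{s_d}y_d). \tag{2}$$

This is the form used in eqs.(8)–(12) of [9]. The other coordinate patches differ from it by permutations and signs.

**Depth.** A chart has *depth at most $k$* if

$$\Phi=\psi_0\circ\pi_1\circ\psi_1\circ\cdots\circ\pi_k\circ\psi_k, \tag{3}$$

where the $\pi_i$ are weighted blowups and the $\psi_i$ are analytic isomorphisms between open sets. The *toric depth* is defined by allowing each $\pi_i$ to be any monomial map with a nonsingular matrix of nonnegative integer exponents.

The depth $D$ of a learning machine is the least depth of an optimal chart. Its toric depth $D_{\rm tor}\le D$ is defined in the same way.

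Replacing $H$ by a function between two positive constant multiples of $H$ changes no order. Hence the ideal-theoretic simplifications of [9] do not affect the depth. Also, every complete resolution contains an optimal chart, by eq.(1). A lower bound on the depth therefore applies to every resolution built from the maps (3).

**Example 1** *For the trinomial mixture of [9], the weight $(1,1,1,3,3)$ gives the ratio $9/6=\lambda$. Hence $D\le1$. The further blowups in [9] verify that there is no larger pole.*

**Example 2** *The chart $(t,\eta)\mapsto(t^2,t^3+t^5\eta)$ has depth at most two. Use the weight $(2,0)$, subtract $t^3$ from the second coordinate, and use the weight $(1,5)$.*

**Theorem 1** *Under the assumptions of Section 2, $\lambda$ is the minimum of $\lambda(\Phi)$ over the admissible charts of depth at most $d$. In particular, $D\le d$. It suffices to use at most one weight of the form $(s,0,\dots,0)$, followed by at most $d-1$ weights of the form $(1,0,\dots,0,e,\dots,e)$.*

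**Lemma 1** *Let $\Phi$ be a chart, and let $r$ be the maximal rank of $\Phi'$ on $E$. The restriction of $\Phi$ to some smaller box has depth at most $d-r$, with weights as in Theorem 1.*

**Proof.** We use descending induction on $r$. If $r=d$, then $\Phi$ is a local isomorphism at some point of $E$.

Let $r<d$. Shrink the box so that $\Phi'$ has rank $r$ along $E$ and $\Phi|_E$ has constant rank $\rho$. Then $r=\rho$ or $r=\rho+1$. By the constant rank theorem, there are target coordinates $(x',x'')$ with $x''\in\mathbf R^\rho$, such that $x'\circ\Phi=0$ on $E$ and $x''\circ\Phi|_E$ is a submersion.

Suppose that $r=\rho$. Let $x_1$ be a component of $x'$, and let $s=\operatorname{ord}(x_1\circ\Phi)$. After shrinking the box and changing the sign of $x_1$ if necessary, we have $x_1\circ\Phi=t^s$, where $t$ is $u_1$ times a positive analytic function. In these coordinates,

$$\Phi=\pi_{(s,0,\dots,0)}\circ\Phi_1,\qquad \Phi_1=(t,x_2\circ\Phi,\dots,x_d\circ\Phi).$$

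The components $(t,x'')$ show that $\Phi_1'$ has rank at least $r+1$ on $E$.

Suppose that $r=\rho+1$. Then some component $x_1$ of $x'$ has order one. After shrinking, we can use $t=x_1$, $x''$ and further functions $\eta\in\mathbf R^{d-r}$ as source coordinates. The remaining target coordinates have an expansion

$$Y=\sum_{j\ge1}t^jY_j(x'',\eta).$$

Since $\det\Phi'\not\equiv0$, there is a least $e$ for which $Y_e$ depends on $\eta$. Replace the target coordinates $Y$ by $Y-\sum_{j<e}x_1^jY_j(x'')$. Then

$$\Phi=\pi_{(1,0,\dots,0,e,\dots,e)}\circ\Phi_1,\qquad \Phi_1=(t,x'',Y_e+tY_{e+1}+\cdots),$$

and the maximal rank of $\Phi_1'$ on $E$ is at least $r+1$.

In both cases we apply the induction hypothesis to $\Phi_1$. This map has a component of order one, so the first case does not occur again. The second case requires $r\ge1$, so it occurs at most $d-1$ times. ∎

**Proof of Theorem 1.** Let $\Phi$ be admissible. By Lemma 1, we may assume that it is at most $2^d$-to-one where its Jacobian is nonzero. We may also assume that $H\circ\Phi$, $\varphi_1\circ\Phi$ and $\det\Phi'$ are powers of $u_1$ times nonvanishing functions. A change of variables shows that $\int_WH^{-\sigma}\varphi\,d\omega$ diverges for $\sigma=\lambda(\Phi)$. Hence $\lambda\le\lambda(\Phi)$.

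Conversely, take a face which attains eq.(1). Restrict $g$ to a box around an interior point of this face, and permute and reflect the coordinates. This gives an optimal chart, and Lemma 1 applies to it. ∎

## 4. Proposed Method for Lower Bounds

This section is valid over both $\mathbf R$ and $\mathbf C$. Fix a chart $\Phi$. Let $K$ be the field of meromorphic germs at the center of its box, and regard $\omega_1,\dots,\omega_d$ as elements of $K$. For a constant $c>0$, put

$$v(f)=\frac{\operatorname{ord}f}{c},\qquad A=\frac{1+\operatorname{ord}\det\Phi'}{c}.$$

For a vector or an array, $v$ is the minimum over its entries. An element with $v=0$ is called a *unit*. Over $\mathbf R$, leading terms of squares cannot cancel, so

$$v(f_1^2+\cdots+f_m^2)=2\min_jv(f_j). \tag{4}$$

Since $\det\Phi'\not\equiv0$, the operators $\partial/\partial\omega_i$ act on $K$. We write $\nabla^jf$ for the array of $j$-th derivatives of $f$ with respect to $\omega$.

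A vector field $\delta$ with coefficients in $K$ is *bounded* if $v(\delta f)\ge v(f)$ for all $f\in K$. The fields

$$u_1\partial/\partial u_1,\quad\partial/\partial u_2,\quad\dots,\quad\partial/\partial u_d \tag{5}$$

are bounded. So is any combination of bounded fields whose coefficients have $v\ge0$.

The next lemma is the standard fact that logarithmic forms have at most simple poles.

**Lemma 2** *Suppose that $d\omega=h\,\frac{df_1}{f_1}\wedge\cdots\wedge\frac{df_d}{f_d}$ with $h,f_j\in K$. Then $A\ge v(h)$. If equality holds, the f_j-coordinate fields $f_j\partial/\partial f_j$ are bounded.*

**Proof.** Apply the fields (5) to the functions $\log f_j$. The resulting matrix $J$ has $v(J)\ge0$, and $A=v(h)+v(\det J)$. If $\det J$ is a unit, then $v(J^{-1})\ge0$, and $J^{-1}$ expresses the fields $f_j\partial/\partial f_j$ in terms of (5). ∎

**Curvature at a scale.** Let $e,e'>0$. We say that $\Phi$ is *curved at scale $(e,e')$* if there are bounded fields $\delta_1,\dots,\delta_d$, not necessarily distinct, and integers $l_1,\dots,l_d\ge1$ such that

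$$v(\delta_i\omega)\ge e\ \ (1\le i\le d),\qquad v(V^{-1})\ge-e' .$$

Here $V$ is the matrix with columns $\delta_i^{l_i}\omega$, which is required to be invertible. Roughly, this says that motions of size $u_1^{ce}$ inside the chart bend into every direction.

**Lemma 3** *Let $c\ge1$. Suppose that $\Phi$ is curved at scales $(e_i,e_i')$ for $1\le i\le k$. Put $\rho_0=0$ and $\rho_i=e_1'+\cdots+e_i'$, and assume that*

$$e_i'<2(e_i-\rho_{i-1})\qquad(1\le i\le k). \tag{6}$$

*Assume also that a vector field $\delta_*$ and a nonzero $f\in K$ satisfy*

$$v(\delta_*f)\le v(f),\qquad v(\delta_*\omega)>\rho_k+1. \tag{7}$$

*Then the toric depth of $\Phi$ is greater than $k$.*

**Proof.** Suppose that eq.(3) holds with monomial maps $\pi_i$. Shorter compositions are included, because the identity is a monomial map. Denote the intermediate coordinates, viewed as analytic germs in $u$, by

$$y^{(0)}=\omega,\qquad y^{(i)}=\psi_i(x^{(i)}),\qquad x^{(i-1)}=\pi_i(y^{(i)}),\qquad x^{(k)}=u .$$

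Call an analytic germ $x$ *$\rho$-regular* if $v(\nabla^jx)\ge-j\rho$ for all $j\ge1$. By the chain rule, an analytic function of $\rho$-regular germs is $\rho$-regular.

We claim that the components of $x^{(i)}$ are $\rho_i$-regular. This is clear for $i=0$. Assume it for $i-1$, and let $x$ be a component of $x^{(i-1)}$.

We first bound $v(x)$. Since $\omega$ is an analytic function of $x^{(i-1)}$, the identity

$$\sum_a\frac{\partial x}{\partial\omega_a}\frac{\partial\omega_a}{\partial x}=1$$

gives $v(\nabla x)\le0$. Let $V$ be the matrix for the $i$-th scale. Because $\nabla x=(\nabla x\,V)V^{-1}$, some column $\delta^l\omega$ of $V$ satisfies $v(\nabla x\cdot\delta^l\omega)\le e_i'$.

By the chain rule, $\delta^lx-\nabla x\cdot\delta^l\omega$ is a sum of terms

$$\nabla^jx\,(\delta^{m_1}\omega,\dots,\delta^{m_j}\omega),\qquad j\ge2,\quad m_a\ge1 .$$

Each term has $v\ge j(e_i-\rho_{i-1})>e_i'$, by eq.(6). Since $\delta$ is bounded, we obtain

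$$v(x)\le v(\delta^lx)\le e_i' .$$

It follows that $v(\nabla^jx/x)\ge-j\rho_{i-1}-e_i'\ge-j\rho_i$. The $j$-th derivatives of $\log x$ are combinations of products of such quotients, of total order $j$. Hence $v(\nabla^j\log x)\ge-j\rho_i$.

Now let $y$ be a component of $y^{(i)}$. As $\pi_i$ is monomial, $\nabla\log y$ is a rational linear combination of the vectors $\nabla\log x$. Thus $v(\nabla^j\log y)\ge-j\rho_i$ for all $j$, which gives $v(\nabla^jy/y)\ge-j\rho_i$. Since $v(y)\ge0$, the germ $y$ is $\rho_i$-regular. So are the components of $x^{(i)}=\psi_i^{-1}(y^{(i)})$, and the claim is proved.

In particular, $v(\nabla u)\ge-\rho_k$. Differentiation with respect to $u$ lowers $v$ by at most $1/c\le1$. Therefore

$$v(\delta_*f)=v(\nabla f\cdot\delta_*\omega)\ge v(f)-1-\rho_k+v(\delta_*\omega)>v(f),$$

which contradicts eq.(7). ∎

**Example 3** *Let $\Phi(t,\xi,\eta)=(t,t\xi,t\xi^2+t^4\eta)$ and $c=1$. The columns $t\partial_t\omega$, $\partial_\xi\omega$, $\partial_\xi^2\omega$ show that $\Phi$ is curved at scale $(1,1)$. With $\delta_*=\partial_\eta$ and $f=\eta$, Lemma 3 shows that its toric depth is at least two.*

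## 5. Application to Multinomial Models and Determinantal Ideals

To bound the depth of a learning machine from below, we must show that *every* optimal chart satisfies the hypotheses of Lemma 3. We use the following models.

Let $W=[-1,1]^d$, and let $F_1,\dots,F_r$ be polynomials. Consider a multinomial distribution with any positive number of trials and $r+1$ categories, whose probabilities are

$$\frac1{r+1}+\gamma F_j(\omega)\quad(1\le j\le r),\qquad \frac1{r+1}-\gamma\sum_{j=1}^rF_j(\omega). \tag{8}$$

The true distribution has equal probabilities. For small $\gamma>0$, the Kullback information lies between two positive constant multiples of $\sum F_j^2$ on a neighborhood of $W$. Hence we may put $H=\sum F_j^2$.

**Theorem 2** *For every $d\ge2$, there is a model (8) with $d+2$ categories and a nonnegative polynomial prior on $[-1,1]^d$ such that $D=D_{\rm tor}=d$.*

**Proof.** *The model.* Put $e_k=10^kd$ for $2\le k\le d$, and $T=e_2+\cdots+e_d$. Consider the map

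$$\begin{aligned}
\omega_1&=t^d+t^{e_2}\xi_2,\qquad \omega_2=t\omega_1,\\
\omega_j&=t^{d+j-1}+\sum_{k=2}^jt^{e_k}\xi_k^{\,j-k+1}\qquad(3\le j\le d).
\end{aligned}\tag{9}$$

Let $P=\omega_1\omega_2$. Starting from $t=\omega_2/\omega_1$, we can solve successively for $\xi_2,\dots,\xi_d$ in the ring $\mathbf R[\omega,1/P]$. Choose a positive multiple $a$ of $d(d+1)$ such that every $P^a\xi_k$ is a polynomial in $\omega$. Put $M=a(2d+1)$, and choose an integer $b$ with $2b>T+ad$. Define

$$H=\omega_1^{2M/d}+\omega_2^{2M/(d+1)}+\sum_{k=2}^d(P^a\xi_k)^2,\qquad \varphi\propto P^{2b}.$$

From eq.(9),

$$d\omega=\pm\,\omega_2t^T\xi_2\cdots\xi_d\ \frac{dt}t\wedge\frac{d\xi_2}{\xi_2}\wedge\cdots\wedge\frac{d\xi_d}{\xi_d}.$$

*The optimal charts.* Take any admissible chart, and choose $c$ so that $v(H)=2M$. By eq.(4),

$$v(\omega_1)=d+\epsilon_1,\qquad v(\omega_2)=d+1+\epsilon_2,\qquad \epsilon_1,\epsilon_2\ge0 .$$

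With $\epsilon=\epsilon_1+\epsilon_2$, we also have $v(t)\ge1-\epsilon$ and $v(\xi_k)\ge-a\epsilon$. Put $C=d+1+T+2b(2d+1)$. Lemma 2 gives

$$2M\lambda(\Phi)\ge v(\omega_2)+Tv(t)+\sum_kv(\xi_k)+2b\,v(P)\ge C+(2b-T-ad)\epsilon .$$

The chart (9), with $u_1=t$, attains the value $C$. Hence $\lambda=C/(2M)$.

In every optimal chart both inequalities are equalities and $\epsilon=0$. This gives $v(t)=1$ and $v(\xi_k)=0$. In particular, $c=\operatorname{ord}t\ge1$. By Lemma 2, the fields $t\partial_t$ and $\partial_k=\partial/\partial\xi_k$ are bounded.

*The first scale.* Take the columns $(t\partial_t)^l\omega$ for $1\le l\le d$. After division of the $j$-th row by $t^{d+j-1}$, the entries are $(d+j-1)^l$ plus terms with $v>0$. The leading matrix is an invertible Vandermonde matrix. Hence the chart is curved at scale $(e_1,e_1')=(d,2d-1)$.

*The other scales.* For $2\le k\le d-1$, take the columns

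$$t^{e_k}t\partial_t\omega,\qquad t^{e_k}\partial_i\omega\ \ (2\le i<k),\qquad \partial_k^l\omega\ \ (1\le l\le d-k+1).$$

The matrix $t^{-e_k}V$ has $v\ge0$ and is block lower triangular. Its first block is $2\times2$, with determinant $-\omega_2$ if $k=2$ and $-\omega_2t^{e_2}$ if $k>2$. Its other diagonal entries are the $t^{e_i}$ with $3\le i<k$, followed by factorials. Therefore

$$v\big(\det(t^{-e_k}V)\big)=d+1+\sum_{2\le i<k}e_i\le\frac{e_k}5 .$$

By Cramer's rule, the chart is curved at scale $(e_k,6e_k/5)$.

For $2\le k\le d$ we have $\rho_{k-1}\le2d+\frac65\cdot\frac{e_k}9<\frac{e_k}5$. Together with $2d-1<2d$, this proves eq.(6). Finally, $\delta_*=\partial_d$ and $f=\xi_d$ satisfy eq.(7), because $v(\partial_d\omega)=e_d>\rho_{d-1}+1$. Lemma 3 gives $D_{\rm tor}\ge d$, and Theorem 1 gives $D\le d$. ∎

In Theorem 2, the zeros of the prior select the dominant region. In the next theorem, the region is selected by the real points of a sphere.

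**Theorem 3** *For every $d\ge3$, there is a trinomial model (8) with the uniform prior on $[-1,1]^d$ such that $D\ge D_{\rm tor}\ge\lceil d/2\rceil$.*

**Proof.** First let $d=n+1$ with $n=2L$, and write $\omega=(t,\mu_1,\dots,\mu_n)$.

*Continued fractions.* Put $\Delta_{-1}=\Delta_0=1$, and for $1\le k\le L$ define the Hankel determinants

$$\Delta_{2k-1}=\det(\mu_{i+j-1})_{i,j=1}^k,\qquad \Delta_{2k}=\det(\mu_{i+j})_{i,j=1}^k .$$

The polynomial $\Delta_j$ involves only $\mu_1,\dots,\mu_j$, and $\partial\Delta_j/\partial\mu_j=\Delta_{j-2}$. Hence

$$d\mu=\Delta_{n-1}\Delta_n\bigwedge_{j=1}^n\frac{d\Delta_j}{\Delta_j}. \tag{10}$$

Define $p_j$ and $\alpha_j$ by $p_j=\Delta_j/\Delta_{j-2}=\alpha_1\cdots\alpha_j$. Stieltjes' classical formula [14] states that $\mu_m$ is the coefficient of $Z^{m-1}$ in the power series $a_1$, where

$$a_{n+1}=0,\qquad a_j=\frac{\alpha_j}{1-Za_{j+1}} .$$

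Expanding this recursion gives the following property.

**(P)** *The polynomial $\mu_m(\alpha)$ is a sum, with positive coefficients, of all monomials $\alpha_1\alpha_2^{m_2}\cdots\alpha_j^{m_j}$ of degree $m$ with every $m_i\ge1$. For $j\ge2$, the monomial $p_{j-1}\alpha_j^l$ has coefficient one.*

*The model.* Put $e_k=3^{k-1}$, $S_k=e_1+\cdots+e_k$, $S=S_L$ and $M=3S+1$. Define

$$X_j=\frac{\Delta_j}{t^{S_{\lceil j/2\rceil}}},\qquad Q=\sum_{j=1}^n(X_j-2)^2-1,\qquad F=t^{2S}Q,\qquad H=F^2+t^{2M}.$$

Here $F$ is a polynomial in $\omega$. By eq.(10),

$$d\omega=t^{2S+1}X_{n-1}X_n\ \frac{dt}t\wedge\bigwedge_{j=1}^n\frac{dX_j}{X_j}. \tag{11}$$

*The optimal charts.* Take any admissible chart, and choose $c$ so that $v(H)=2M$. Then $v(t)\ge1$, $v(F)\ge M$ and $\lambda(\Phi)=A/(2M)$.

Suppose that $v(Q)\le0$. Then $v(Q)\le2\min_jv(X_j)$. This follows from eq.(4) if the minimum is negative, and is trivial otherwise. Lemma 2 and eq.(11) give $A\ge v(t)+v(F)$. Moreover, $2Sv(t)\ge v(F)\ge M$ forces $v(t)>1$. Hence $A>M+1$.

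Suppose that $v(Q)>0$. By eq.(4), all $v(X_j)\ge0$. The restrictions of the $X_j$ to $E$ are real and satisfy $\sum(X_j-2)^2=1$. Hence every $X_j$ is a unit, and $X_i-2$ is a unit for some $i$. Eliminating $dX_i$ from eq.(11), we get

$$d\omega=(\text{unit})\cdot tF\ \frac{dt}t\wedge\frac{dQ}Q\wedge\bigwedge_{j\ne i}\frac{dX_j}{X_j}. \tag{12}$$

Thus $A\ge v(t)+v(F)\ge M+1$.

Equality is attained by the chart with coordinates $(t,X_1,\dots,X_{n-1},\eta)$ near $(0,2,\dots,2,1)$, in which $X_n$ is the root near $3$ of $Q=t^{S+1}\eta$. Indeed, with $X_{-1}=X_0=1$, we have

$$p_j=t^{e_{\lceil j/2\rceil}}X_j/X_{j-2}. \tag{13}$$

So the $\alpha_j$ are analytic in this chart. By (P), $\mu$ is analytic and vanishes at $t=0$. We conclude that $\lambda=(M+1)/(2M)$.

Now take any optimal chart. It has $v(t)=1$, so $c\ge1$, and $v(Q)=S+1$. Equality holds in Lemma 2 for eq.(12). For $j\ne i$, the bounded field $X_j\partial/\partial X_j$ shows that $v(X_j-2)\le v(X_j)=0$. Hence all $X_j-2$ are units, and we may take $i=n$. Lemma 2 then yields the following.

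**(B)** *A field $\delta$ is bounded if $\delta Q=0$, $v(\delta t)\ge1$ and $v(\delta X_j)\ge0$ for all $j$.*

By eq.(13), $v(p_j)=e_{\lceil j/2\rceil}$. Thus $\alpha_j$ is a unit for even $j$, and $v(\alpha_j)>0$ for odd $j$.

*The fields.* Let $\delta_0=t\partial_t$ in the coordinates $(t,X)$. In the coordinates $(t,\alpha)$, put

$$\theta_j=\alpha_j\frac{\partial}{\partial\alpha_j},\qquad \delta_j=\theta_j-\frac{\theta_jQ}{\theta_nQ}\theta_n\qquad(1\le j<n),$$

with $\theta_n$ defined by the same formula. Each $X_i$ is a Laurent monomial in $(t,\alpha)$, and $\theta_nQ=2X_n(X_n-2)$ is a unit. By (B), the fields $\delta_0,\dots,\delta_{n-1}$ are bounded.

Property (P) gives three facts.

1. $\delta_0t=t$ and $v(\delta_0\mu)\ge v(\mu)\ge1$.
2. The first nonzero entry of $\theta_j\mu$ is $p_j$, in row $j$, and all its entries are divisible by $p_j$. Hence $\delta_j\mu$ also begins with $p_j$ in row $j$, and $v(\delta_j\mu)=v(p_j)$.
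3. For $1\le l\le n-2k+1$, the first nonzero entry of $(\partial/\partial\alpha_{2k})^l\mu$ is $l!\,p_{2k-1}$, in row $2k-1+l$. All its entries are divisible by $p_{2k-1}$.

*The scales $k<L$.* Let $\delta=\alpha_{2k}^{-1}\delta_{2k}$, and take the columns

$$t^{e_k-1}\delta_0\omega,\qquad t^{e_k}p_j^{-1}\delta_j\omega\ \ (1\le j\le2k-1),\qquad \delta^l\omega\ \ (1\le l\le n-2k+1).$$

We have $\theta_n\mu=(0,\dots,0,p_n)$. By induction on $l$, the vector $\delta^l\mu$ therefore differs from $(\partial/\partial\alpha_{2k})^l\mu$ only in its last entry, and the difference has $v\ge e_L>e_k$. By the three facts, $t^{-e_k}V$ is lower triangular, has $v\ge0$, and has units on its diagonal. Hence the chart is curved at scale $(e_k,e_k)$.

*The scale $k=L$.* Put $U_1=X_{n-1}-2$ and $U_2=X_n-2$. In the coordinates $(t,X)$, the rotation

$$\delta=U_2\frac{\partial}{\partial X_{n-1}}-U_1\frac{\partial}{\partial X_n}$$

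is bounded by (B). Take the columns

$$t^{e_L-1}\delta_0\omega,\qquad t^{e_L}p_j^{-1}\delta_j\omega\ \ (1\le j\le n-2),\qquad \delta\omega,\qquad \delta^2\omega .$$

The field $\delta$ annihilates $t,\alpha_1,\dots,\alpha_{n-2}$, and hence $\mu_1,\dots,\mu_{n-2}$. By (P),

$$\mu_{n-1}=p_{n-1}+c_1,\qquad \mu_n=p_n+c_2p_{n-1}+c_3\alpha_{n-1}p_{n-1}+c_4,$$

where the $c_i$ are polynomials in $\alpha_1,\dots,\alpha_{n-2}$. The term containing $c_3$ has $v>e_L$, and so do its derivatives by $\delta$.

Thus $t^{-e_L}V$ has $v\ge0$ and is block lower triangular. By eq.(13), the determinant of its last $2\times2$ block is

$$-\frac{U_1^2+U_2^2}{X_{n-3}X_{n-2}}$$

plus terms with $v>0$. This is a unit by eq.(4), and the other diagonal entries equal one. Hence the chart is curved at scale $(e_L,e_L)$.

*The bound.* We have $\rho_k=S_k$, and eq.(6) follows from $e_k=2S_{k-1}+1$. In the coordinates $(t,X)$, let $\delta_*=Q\,\partial/\partial X_n$. Then

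$$v(\delta_*Q)=v(Q),\qquad v(\delta_*\omega)=S+1+e_L>\rho_L+1 .$$

Lemma 3 gives $D_{\rm tor}\ge L+1=\lceil d/2\rceil$.

For $d=2L+2$, add a parameter $w$ on which $H$ does not depend, and append $w\cdot dw/w$ to eqs.(11) and (12). This adds $v(w)\ge0$ to the lower bounds for $A$, so $w$ is a unit in every optimal chart. We add the column $t^{e_k}\partial_w\omega$ at each scale, and again obtain $D_{\rm tor}\ge L+1=d/2$. ∎

Finally, we consider the complex setting of [7]. There each blowup has coprime weights, and its center is a smooth, not necessarily closed, point lying over the previous center. A prime divisor $G$ with discrepancy $k_G$ *computes* the log canonical threshold of an ideal $\mathfrak a$ if it minimizes $(k_G+1)/\operatorname{ord}_G\mathfrak a$.

**Theorem 4** *For every $n\ge2$, there is an ideal on $\mathbf C^{n^2}$, vanishing only at the origin, such that no divisor computing its log canonical threshold is obtained by fewer than $n$ weighted blowups.*

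**Proof.** A coordinate patch of a blowup with coprime weights is the quotient of the chart (2) by a cyclic group. Each nontrivial element moves $t$ and some $y_j$, so the group contains no reflection. The quotient map is therefore a local isomorphism over smooth points. Hence a divisor obtained by $k$ such blowups gives, at a general point, a chart of depth at most $k$.

Regard $\omega$ as an $n\times n$ matrix, and let $I_k$ be the ideal of its $k\times k$ minors. Put $e_k=4^{k-1}$ and $S_k=e_1+\cdots+e_k$. Let $M$ be a common multiple of $S_1,\dots,S_n$, and define

$$\mathfrak a=\sum_{k=1}^nI_k^{M/S_k}.$$

For the chart of a divisor centered at the origin, choose $c$ so that $v(\mathfrak a)=M$. Then $v(I_k)\ge S_k$ for all $k$.

The following estimate of $A$ is standard; compare [5]. Apply Gaussian elimination over $K$, always choosing a pivot of least $v$. After permuting rows and columns, we obtain

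$$\omega=\sum_{k=1}^np_ka_kb_k^{\mathsf T}.$$

The vectors $a_k,b_k$ have first nonzero entry $1$ in position $k$, and all their entries have $v\ge0$. Also $v(I_k)=v(p_1\cdots p_k)$. The $p_k$ and the entries $a_{ik},b_{ik}$ with $i>k$ are birational coordinates, with Jacobian $\pm\prod p_k^{2(n-k)}$. By Lemma 2,

$$A\ge2\sum_{k<n}v(I_k)+v(I_n)+\sum_{i>k}v(a_{ik}b_{ik})\ge2\sum_{k<n}S_k+S_n .$$

The monomial valuation with $v(p_k)=e_k$ and $v(a_{ik})=v(b_{ik})=0$ attains equality. Hence every divisor computing the threshold has these values, and has $c=\operatorname{ord}p_1\ge1$. For such a divisor, the fields $p_k\partial/\partial p_k$, $\partial/\partial a_{ik}$ and $\partial/\partial b_{ik}$ are bounded.

Fix $k<n$. For $m\le k$ and $i>m$, apply to $\omega$ the bounded fields

$$p_k\frac{\partial}{\partial p_m},\qquad \frac{p_k}{p_m}\frac{\partial}{\partial a_{im}},\qquad \frac{p_k}{p_m}\frac{\partial}{\partial b_{im}} .$$

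For $i,j>k$, apply the square of $\partial/\partial a_{ik}+\partial/\partial b_{jk}$. If $\varepsilon_i$ denotes the $i$-th standard basis vector, the results are $p_k$ times

$$a_mb_m^{\mathsf T},\qquad \varepsilon_ib_m^{\mathsf T},\qquad a_m\varepsilon_i^{\mathsf T},\qquad 2\varepsilon_i\varepsilon_j^{\mathsf T}.$$

In the lexicographic order, their first nonzero entries are constants, in positions $(m,m)$, $(i,m)$, $(m,i)$ and $(i,j)$. Every position occurs exactly once. Hence the chart is curved at scale $(e_k,e_k)$.

Eq.(6) holds because $e_k>2S_{k-1}$. The field $\delta_*=p_n\partial/\partial p_n$ and $f=p_n$ satisfy eq.(7), because $e_n>S_{n-1}+1$. By Lemma 3, the depth is at least $n$. ∎

## 6. Conclusion

We showed that $d$ weighted blowups reach the learning coefficient of every $d$-parameter learning machine satisfying the assumptions of Section 2. For $d\ge2$, no smaller number works for all such machines, even with toric modifications. The upper bound asserts that a short path to $\lambda$ exists. It does not bound the work needed to find that path or to complete a resolution.

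Two problems remain. For the uniform prior on a cube, we have placed the worst-case depth between $\lceil d/2\rceil$ and $d$, but have not determined it. We have also not settled Ishii's conjecture, since Lemma 1 uses a power substitution and analytic coordinates, which her birational setting excludes.
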